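# Which Distributions Can a Wasserstein Autoencoder Represent Exactly? A Sharp Hölder Oxtoby–Ulam Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic-dimension guarantees for Wasserstein Autoencoders (WAEs) assume that a Hölder encoder carries the data distribution exactly to the prior and that a Hölder generator undoes it. We determine which distributions satisfy this assumption when the prior is uniform on a cube or a torus. The support must be a bi-Hölder copy of the latent space, balls must obey bounds $r^a\lesssim\mu(B(x,r))\lesssim r^b$, and, for the cube, the mass near the boundary must decay polynomially. These conditions are also sufficient, and no density is needed. On the torus of dimension $\ell\ge2$, we show that the critical Hölder exponent guaranteed for the encoder is
$$\min\Big\{\frac b\ell,\ \frac{\ell\, b}{(\ell-1)\,a}\Big\}.$$
The first term reflects volume. The second is a topological cost of invertibility, which appears once $a>\ell^2/(\ell-1)$, even for bounded densities.

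## 1 Introduction

A Wasserstein Autoencoder (Tolstikhin et al., 2018) learns an encoder that turns the data distribution into a known prior, together with a generator that recovers each data point from its code. Chakrabarty and Das (2021) gave early statistical guarantees for this model. Chakraborty and Bartlett (2024) then proved rates governed by the Minkowski dimension of the data. Their analysis rests on a realizability assumption, A1, which asks for an exact encoder–generator pair with Hölder exponents $\alpha_e$ and $\alpha_g$. Both exponents enter their rates.

They point out that A1 restricts the support to a single chart. It must also restrict how mass is spread over that chart, and their work leaves this restriction implicit. We therefore ask: *which distributions satisfy A1, and how regular can the encoder be?*

Existing transport theory does not answer this question. By the theorem of Oxtoby and Ulam (1941), a probability measure on the cube is a homeomorphic image of the uniform one exactly when it is atomless, has full support and does not charge the boundary. That theorem gives no modulus of continuity. The Hölder results we know of, reviewed in Section 5.3, require a controlled density or a doubling property, and neither is necessary.

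Our contributions are the following.

- We characterize A1 for uniform priors on the cube and the torus. This is the Oxtoby–Ulam theorem in the Hölder category.
- On the torus, we find the sharp encoder exponent for every pair of mass exponents $(a,b)$ and every $\ell\ge2$. It has a phase transition at $a=\ell^2/(\ell-1)$.
- When $a-b<1$, we give explicit exponents for both maps. This identifies the distributions on the torus for which both can be nearly Lipschitz.

## 2 A Proof of Concept

One might expect a bounded density to admit a nearly Lipschitz encoder, since no region has to gain much volume. The following example shows otherwise.

On the two-dimensional torus, place a disc of radius $2^{-10j}$ at the center of every dyadic square of side $2^{-j}$, for all $j\ge1$. Give these discs density proportional to $j^{-2}$. The resulting distribution has a bounded density and polynomial lower bounds on the mass of every ball.

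An encoder must map the discs onto a set of full measure. If it is $\alpha$-Hölder with $\alpha>1/5$, the diameters of their images are summable. Almost every horizontal latent circle is then covered by finitely many images. Its preimage is a closed curve lying in the discs, which is therefore contractible. A homeomorphism cannot send such a curve to a horizontal circle.

Our main theorem shows that this obstruction and the volume obstruction together determine the worst case.

## 3 Background

### 3.1 Notations and Preliminary Concepts

We write $T_\sharp\mu$ for a push-forward and $B(x,r)$ for a closed ball. The torus is $\mathbb T^\ell=(\mathbb R/\mathbb Z)^\ell$. The symbols $\lesssim$ and $\asymp$, and the constants $c,C$, may depend on the measure and on fixed exponents, but never on a location or a scale. A homeomorphism is *bi-Hölder* if it and its inverse are Hölder with some positive exponents. Hölder exponents are at most one, and $\ell\ge2$ throughout.

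### 3.2 Wasserstein Autoencoders

Let $\mu$ be a distribution on $[0,1]^d$ with support $\mathcal M$, and let $\nu$ be the prior. The WAE objective is
$$V(\mu,\nu,G,E)=\int c(x,G\circ E(x))\,d\mu(x)+\lambda\,\mathrm{diss}(E_\sharp\mu,\nu).$$
We take $\nu$ uniform on $\mathcal Z$, where $\mathcal Z$ is $[0,1]^\ell$ or $\mathbb T^\ell$. The torus fits the framework of Chakraborty and Bartlett (2024) through its standard embedding in a cube of dimension $2\ell$. Their assumption A1 is the following property.

**Definition 1 (Realizability).** The distribution $\mu$ is *realizable with exponents $(\alpha_e,\alpha_g)$* if there are an $\alpha_e$-Hölder map $E$ and an $\alpha_g$-Hölder map $G$ with $E_\sharp\mu=\nu$ and $G\circ E=\mathrm{id}$ $\mu$-almost everywhere.

By continuity, such an $E$ restricts to a homeomorphism $\mathcal M\to\mathcal Z$ with inverse $G$. Conversely, Hölder maps on $\mathcal M$ and $\mathcal Z$ extend to the surrounding cubes with the same exponents (Lemma 14). It therefore suffices to study homeomorphisms $\mathcal M\to\mathcal Z$.

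## 4 Mass Exponents of the Data Distribution

The Minkowski dimension depends only on the support. We need two exponents that also describe the mass.

**Definition 2.** The measure $\mu$ is *$(a,b)$-regular* if $r^a\lesssim\mu(B(x,r))\lesssim r^b$ for all $x\in\mathcal M$ and $0<r\le1$.

If $\mathcal M$ is bi-Lipschitz equivalent to $\mathcal Z$, then necessarily $b\le\ell\le a$. Doubling measures on $\mathcal Z$ and multinomial cascades with positive weights are regular for some $a,b>0$. Many of these measures are singular.

For a realizable distribution, comparing balls through $E$ and $G$ gives
$$r^{\ell/\alpha_g}\lesssim\mu(B(x,r))\lesssim r^{\ell\alpha_e}.\tag{1}$$

## 5 Theoretical Analyses

### 5.1 Assumptions

We consider three conditions.

**R1.** The support $\mathcal M$ is bi-Hölder homeomorphic to $\mathcal Z$.

**R2.** The measure $\mu$ is $(a,b)$-regular for some $a,b>0$.

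**R3.** For some $c>0$, we have $\mu\{x:\mathrm{dist}(x,\partial\mathcal M)\le r\}\lesssim r^c$.

Here $\partial\mathcal M$ is the boundary of $\mathcal M$ as a topological manifold, so R3 is vacuous for the torus. The homeomorphism in R1 need not respect any measure.

### 5.2 Main Results

**Theorem 3 (Characterization).** Let $\mathcal Z$ be the cube or the torus. Then $\mu$ is realizable with some positive exponents if and only if R1–R3 hold.

**Theorem 4 (Sharp encoder exponent).** Let $\mathcal Z=\mathbb T^\ell$, and let $\mathcal M$ be bi-Lipschitz equivalent to $\mathcal Z$. For $0<b\le\ell\le a$, put
$$\alpha^*=\min\Big\{\frac b\ell,\ \frac{\ell\, b}{(\ell-1)\,a}\Big\}.$$

(a) For every $0<\alpha<\alpha^*$, every $(a,b)$-regular distribution with support $\mathcal M$ is realizable with $\alpha_e=\alpha$ and some $\alpha_g>0$.

(b) There is an $(a,b)$-regular distribution with support $\mathcal M$ that is not carried to $\nu$ by any $\alpha$-Hölder homeomorphism with $\alpha>\alpha^*$. No regularity of the inverse is assumed.

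**Theorem 5 (Both exponents).** In the setting of Theorem 4, suppose that $a-b<1$. Every $(a,b)$-regular distribution with support $\mathcal M$ is realizable with any positive exponents
$$\alpha_e<1-(\ell-b),\qquad \alpha_g<1-(a-b).$$

**Remark 6 (Individual distributions).** If $a\le\ell^2/(\ell-1)$, then Theorem 4(a) and (1) determine the supremal encoder exponent of each individual $\mu$. It equals $b(\mu)/\ell$, where $b(\mu)$ is the supremum of the valid upper exponents $b$. For $\ell=1$ the distribution function always attains exponent $b$, so the second term of $\alpha^*$ has no one-dimensional counterpart.

### 5.3 Related Work on Measure Transport

Moser (1965) and Dacorogna and Moser (1990) construct diffeomorphisms between positive smooth or Hölder densities. Rivière and Ye (1996) obtain Hölder solutions for densities bounded above and below, and every exponent below one for continuous positive densities. Bi-Lipschitz solutions can fail to exist (Burago and Kleiner, 1998; McMullen, 1998), even when a small power of a logarithm is allowed (Dymond and Kaluža, 2023).

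Optimal transport maps between convex domains are Hölder for densities bounded above and below (Caffarelli, 1992), and under an affine doubling condition (Jhaveri and Savin, 2022). Kovalev (2026) uses random bi-Hölder changes of variable to reduce dimension. To our knowledge, neither the characterization in Theorem 3 nor the exponent $\alpha^*$ appears in this literature.

Our proofs borrow several ideas:

- Smoothing a measure by a random series goes back to Kahane (1985). Our conditional densities resemble the martingales of Shmerkin and Suomala (2018).
- Stretching a coordinate by a supremum over paths is modeled on the width functions of Alberti, Csörnyei and Preiss (2005).
- The last step uses the vector-balancing theorem of Bárány and Grinberg (1981) and the rearrangement of Rosenblatt (1952).
- For the cube we use an averaging argument in the style of Kaufman (1968).

### 5.4 Proof Overview

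An $\alpha$-Hölder map is a Lipschitz map for the metric $\max_i|x_i-x_i'|^\alpha$. We remove the exponent $\alpha$ from one coordinate at a time. Each step is Lipschitz between consecutive metrics, so composing the steps loses no regularity.

Two properties are maintained. Balls of radius $r$ have mass $O(r^p)$ for some $p>\ell$. In addition, every ball contains a portion of the measure that is spread out in dimension greater than $\ell-1$. At the start, these two properties correspond to the two terms of $\alpha^*$.

The first $\ell-1$ steps combine a random shear with a monotone stretch, and only need to preserve inequalities. The last step must make the measure exactly uniform. There we choose local perturbations whose errors cancel along every initial segment of a fiber. The conditional distribution function then becomes Lipschitz across fibers, and the second property makes it strictly increasing along them.

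### 5.5 Implications of the Theoretical Results

**Convergence without a density.** For uniform priors, A1 can be replaced by R1–R3 in the main theorem of Chakraborty and Bartlett (2024). Their polynomial bound on the WAE risk thus covers every regular measure on a bi-Hölder torus, including singular ones.

**Nearly Lipschitz models.** On a bi-Lipschitz torus, Theorem 5 and (1) show that A1 holds for all $\alpha_e,\alpha_g<1$ if and only if
$$\frac{\log\mu(B(x,r))}{\log r}\to\ell\quad\text{uniformly in }x\in\mathcal M\text{ as }r\to0 .$$

**Limits of the Minkowski dimension.** The rate exponent of Chakraborty and Bartlett is at most $(2+d_\mu/\alpha_e)^{-1}$, where $d_\mu$ is the Minkowski dimension. Theorem 4(b), with $b=\ell$ and $a$ large, gives bounded densities with $d_\mu=\ell$ for which this exponent is arbitrarily small for every exact pair. This limits that particular guarantee. It is not a lower bound for estimation.

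## 6 Discussions and Conclusion

Once the support has the right shape, Hölder realizability is equivalent to polynomial bounds on mass. Heavy balls limit the encoder through volume, while very light regions limit it through the requirement that it be invertible.

We have not determined the behavior at the endpoint $\alpha=\alpha^*$ or the optimal generator exponent. On the cube we prove the characterization only. A sharp exponent there would also have to involve the decay rate in R3.

# Appendix

## A Additional Notations

Put $m=\ell-1$ and fix $\alpha\in(0,1)$. We use two kinds of compact metric spaces. In each, balls of radius $r\le1$ have volume $\asymp r^Q$ for some $Q\ge\ell$.

- **Tori.** For $0\le j\le m$, equip $\mathbb T^\ell$ with
$$\varrho_j(x,x')=\max\Big\{\max_{i\le j}|x_i-x_i'|,\ \max_{i>j}|x_i-x_i'|^\alpha\Big\}.$$
Here $Q=j+(\ell-j)/\alpha$.
- **Cylinders.** These are the spaces $\mathbb I\times Y$, where $\mathbb I$ is $[0,1]$ or $\mathbb T$, and $Y\subset\mathbb R^D$ is a closed connected smooth $m$-manifold with normalized volume $dy$. The metric is $\varrho=\max\{|s-s'|^\alpha,|y-y'|\}$, and $Q=m+1/\alpha$.

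Up to an equivalent metric, $(\mathbb T^\ell,\varrho_m)$ is a cylinder. An *arc* is a connected subset of $\mathbb I$, and $|I|$ is its length. For a measure $\sigma$, let
$$\|\sigma\|_\theta=\sup_{x,\ 0<t\le1}t^{-\theta}\sigma(B(x,t)).$$

**Definition 7.** A measure $\mu$ is *$\beta$-thick* if there are $A,C$ such that every ball $B$ of radius $r\le1$ carries a measure $\sigma_B$ with
$$\sigma_B(B)=r^\ell,\qquad\|\sigma_B\|_\beta\le C,\qquad\sigma_B\le Cr^{-A}\mu .$$
It is *admissible* if $\|\mu\|_p<\infty$ for some $p>\ell$ and it is $\beta$-thick for some $\beta\in(m,\ell)$.

Both $p$ and $\beta$ may be decreased within these ranges.

## B Proof of the Main Results

The following three lemmas are proved in Appendix C.

**Lemma 8.** Suppose that $r^{a'}\lesssim\mu(B(x,r))\lesssim r^{b'}$ at every point of one of the spaces above, where $a'\ge Q$. If $b'>\ell$ and $Qb'/a'>m$, then $\mu$ is admissible.

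**Lemma 9 (One coordinate).** Let $1\le j\le m$, and let $\mu$ be admissible for $\varrho_{j-1}$. There is a homeomorphism $h$ of $\mathbb T^\ell$, Lipschitz from $\varrho_{j-1}$ to $\varrho_j$ and with Hölder inverse, such that $h_\sharp\mu$ is admissible for $\varrho_j$.

**Lemma 10 (Exact transport).** Let $\mu$ be a probability measure on a cylinder with $\|\mu\|_p<\infty$ for some $p>\ell$. Suppose that either

1. $\mu$ is admissible, or
2. $\mu(B(x,r))\gtrsim r^{Q+\delta}$ at every point, for some $\delta\in[0,1)$.

Then some homeomorphism $h$ of the cylinder carries $\mu$ to $ds\,dy$, preserves $\{0\}\times Y$, and is Lipschitz from $\varrho$ to the usual metric. Its inverse is Hölder for the usual metric, with exponent $\alpha(1-\delta)$ in case 2.

### B.1 Proof of Theorem 4

We may assume that $\mathcal M=\mathbb T^\ell$.

**Part (a).** In the metric $\varrho_0$ we have $a'=a/\alpha$, $b'=b/\alpha$ and $Q=\ell/\alpha$. The two conditions of Lemma 8 say exactly that $\alpha<\alpha^*$. Apply Lemma 9 for $j=1,\dots,m$, and then Lemma 10. The composite carries $\mu$ to $\nu$ and has a Hölder inverse. It is Lipschitz from $\varrho_0$ to the usual metric, which means that it is $\alpha$-Hölder.

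**Part (b).** Suppose first that $a\le\ell^2/m$, so that $\alpha^*=b/\ell$. The density proportional to $|x|^{b-\ell}$ is $(a,b)$-regular and gives $B(0,r)$ mass $\asymp r^b$. The upper bound in (1) uses only the encoder, and it forces $\alpha\le b/\ell$.

Now let $a>\ell^2/m$. Put $r_j=2^{-j}$ and $t_j=(j^2r_j^a)^{1/b}$. Since $a>b$, there is $j_0\ge1$ with $t_j\le r_j/4$ for $j\ge j_0$. At the center of each dyadic cube of side $r_j$, place a closed ball of radius $t_j$. Let $\mu_j$ spread mass $r_j^a$ uniformly over each of these balls. Let $\mu$ be the normalization of $\sum_{j\ge j_0}\mu_j$, which is finite because $a>\ell$.

Every ball of radius $t\le1$ contains a dyadic cube of side $r_j\asymp t$ with $j\ge j_0$. This gives the lower mass bound. For the upper bound,
$$\mu_j(B(x,t))\lesssim\begin{cases}r_j^a\min\{1,(t/t_j)^\ell\}\le j^{-2}t^b,&t\le r_j,\\ r_j^{a-\ell}t^\ell,&t>r_j.\end{cases}$$
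Summing over $j$ shows that $\mu$ is $(a,b)$-regular.

Let $E$ be an $\alpha$-Hölder homeomorphism with $E_\sharp\mu=\nu$ and $\alpha>\ell b/(ma)$. Summing over all the placed balls $K$,
$$\sum_K(\operatorname{diam}E(K))^m\lesssim\sum_jr_j^{-\ell}t_j^{\alpha m}<\infty .$$
By Borel–Cantelli, for almost every $z\in\mathbb T^m$ the circle $L_z=\mathbb T\times\{z\}$ meets only finitely many sets $E(K)$. By Fubini, for almost every $z$ these sets cover almost all of $L_z$. Fix a $z$ with both properties. A finite union of closed sets is closed, so they cover all of $L_z$.

Every $K$ avoids the boundaries of the dyadic cubes of side $r_{j_0}$. Hence the loop $E^{-1}(L_z)$ lies in one open cube and is contractible. This is impossible, since $L_z$ is not contractible. ∎

### B.2 Proof of Theorem 5

Take $a-\ell<\alpha<b-m$. A $\varrho_m$-ball of radius $r$ can be covered by, and also packed with, $\asymp r^{m-m/\alpha}$ cubes of side $r^{1/\alpha}$. Thus
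$$r^{Q+(a-\ell)/\alpha}\lesssim\mu(B(x,r))\lesssim r^{m+(b-m)/\alpha}.$$
Case 2 of Lemma 10 applies with $\delta=(a-\ell)/\alpha$. It gives $\alpha_e=\alpha$ and $\alpha_g=\alpha-(a-\ell)$. Let $\alpha$ approach $b-m$. ∎

### B.3 Proof of Theorem 3

Necessity of R1 and R2 was shown in Sections 3.2 and 4. For R3, note that $E$ maps the $r$-neighborhood of $\partial\mathcal M$ into the $Cr^{\alpha_e}$-neighborhood of $\partial\mathcal Z$.

Bi-Hölder maps preserve R2 and R3, up to a change of exponents. For sufficiency we may therefore assume that $\mathcal M=\mathcal Z$. Theorem 4(a) settles the torus.

The cube is bi-Lipschitz equivalent to the unit ball. Let $Y=\mathbb S^m$, and define $P(s,y)=sy$ on $[0,1]\times Y$. We show that every probability measure on the ball with full support that satisfies R2 and R3 is bi-Hölder equivalent to $P_\sharp(ds\,dy)$. Applying this to both $\mu$ and $\nu$ proves the theorem.

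*Lifting.* The origin has no mass, so the measure lifts to a measure $\mu'$ on $[0,1]\times Y$. After decreasing $b$ to a suitable value in $(0,1]$, we have, in the usual metric,
$$r^{2a}\lesssim\mu'(B(x,r))\lesssim r^b,\qquad\mu'\{s\notin[r,1-r]\}\lesssim r^b.$$
The lower bound holds because $P(B(x,r))$ contains a ball of radius $cr^2$.

*Making slabs light.* Let $\theta$ be uniform in the ball of radius $1/4$ in $\mathbb R^\ell$. The map $(s,y)\mapsto(s+s(1-s)\,\theta\cdot y,\ y)$ is a bi-Lipschitz homeomorphism of $[0,1]\times Y$. The first coordinates of the images of two points differ by
$$\Delta=s-s'+\theta\cdot w,\qquad w=s(1-s)y-s'(1-s')y'.$$
Treating the cases $|w|\ge|s-s'|$ and $|w|<|s-s'|$ separately gives
$$\mathbb P(|\Delta|\le t)\lesssim t/(|s-s'|+|w|).$$
Moreover, $s(1-s)|y-y'|\le|s-s'|+|w|$. So the probability is $O(t/u^2)$ when $s\in[u,1-u]$ and the points are at least $u$ apart. The remaining pairs have mass $O(u^b)$. With $u=t^{1/3}$,
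$$\mathbb E\,(\mu'\otimes\mu')\{|\Delta|\le t\}\lesssim t^{b/3}.$$
Sum over dyadic $t$ with weights $t^{-b/4}$. For some $\theta$ we obtain $(\mu'\otimes\mu')\{|\Delta|\le t\}\lesssim t^{b/4}$ for all $t$. The corresponding image $\mu''$ of $\mu'$ then satisfies $\mu''(I\times Y)\lesssim|I|^{b/8}$.

*Transport.* In the cylinder metric, $\mu''$ satisfies the ball bounds of Lemma 8 with $a'=2a/\alpha$ and $b'=b/(8\alpha)$. Since $Q\ge1/\alpha$, it is admissible for small $\alpha$. Lemma 10 now yields a bi-Hölder homeomorphism $h$ that carries $\mu'$ to $ds\,dy$ and preserves $\{0\}\times Y$.

The map $PhP^{-1}$, extended to fix the origin, is a homeomorphism of the ball. To see that it is Hölder, let $|x-x'|=r$. If $|x|\le2\sqrt r$, both images lie within $Cr^c$ of the origin. Otherwise the lifts of $x$ and $x'$ are $O(\sqrt r)$ apart. The same argument applies to the inverse. ∎

## C Detailed Proofs

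### C.1 Proof of Lemma 8

Choose $\beta$ with $m<\beta<\min\{\ell,Qb'/a'\}$, and $M\ge1$ with $M(Qb'/a'-\beta)\ge Q$. Given $B=B(x,r)$, put $u=(r/4)^M$. Take a maximal $3u$-separated set $x_1,\dots,x_N$ in $B(x,r/2)$, so that $N\asymp(r/u)^Q$. Define
$$\sigma_B=\frac{r^\ell}N\sum_{i=1}^N\frac{\mu|_{B(x_i,u)}}{\mu(B(x_i,u))}.$$
This measure is carried by $B$, has mass $r^\ell$, and is at most $Cu^{-a'}\mu$.

Consider a ball of radius $t$. If $t\ge r$, its $\sigma_B$-mass is at most $t^\ell$. If $u\le t\le r$, its mass is $\lesssim r^\ell(t/r)^Q\le t^\ell$. If $t<u$, the inequality $\min\{1,z\}\le z^{Q/a'}$ bounds its mass by a constant times
$$r^{-Q}u^Q\min\{1,t^{b'}u^{-a'}\}\le r^{-Q}t^{Qb'/a'}\lesssim t^\beta .$$
Hence $\mu$ is $\beta$-thick. ∎

### C.2 Proof of Lemma 9

Write $x=(s,y)$, where $s=x_j$ and $y\in Y=\mathbb T^m$ collects the other coordinates. There is a translation-invariant metric $\varrho_Y$ on $Y$ such that
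$$\varrho_{j-1}=\max\{|s-s'|^\alpha,\varrho_Y\},\qquad\varrho_j=\max\{|s-s'|,\varrho_Y\}.$$
Its balls have volume $\asymp r^q$, where $q=j-1+(\ell-j)/\alpha>m$.

Decrease $p$ and $\beta$ so that $\kappa:=\max\{p-1,\beta\}<q$. Fix $\epsilon>0$ with $p-2\epsilon>\ell$ and $\beta-\epsilon>m$. Choose $M\ge10$ with
$$2^{m+1}(9/M)^q\le\tfrac12M^{-\kappa},$$
and put $r_k=M^{-k}$.

For each $n\ge0$, fix a minimal $r_n$-net for $\varrho_{j-1}$. Call the balls of radius $r_n$ around its points *net balls*. Let $\mathcal S_k$ consist of the pair $(\mu,p)$ and the pairs $(\sigma_B,\beta)$ for all net balls $B$ of radius at least $r_k$. Its size is at most exponential in $k$.

**Step 1: the shear.** We construct a $\varrho_{j-1}$-bi-Lipschitz map $S(s,y)=(s,y+\gamma(s))$ such that
$$S_\sharp\sigma\big(I\times B(y,6r_{k+1})\big)\le\tfrac12M^{-\kappa}\,S_\sharp\sigma\big(I\times B(y,4r_k)\big)+Cr_k^{\theta-\epsilon}\tag{2}$$
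for all $k\ge0$, all $(\sigma,\theta)\in\mathcal S_k$, all arcs $I$ and all $y\in Y$. The case $k=0$ is trivial.

For $k\ge1$, divide $\mathbb T$ into $\lceil(k^2r_k)^{-1/\alpha}\rceil$ equal segments. Let $\gamma_k:\mathbb T\to\mathbb R^m$ be continuous and linear on each segment, with node values in the box $\{\varrho_Y(\cdot,0)\le r_k\}$ around the origin. Put $\Gamma_k=\sum_{i<k}\gamma_i$ and $\gamma=\sum_i\gamma_i$.

A coordinate of $\gamma_k$ changes by at most $4k^{-2}|s-s'|^\alpha$ if it has exponent $1$ in $\varrho_Y$, and by at most $4k^{-2}|s-s'|$ if it has exponent $\alpha$. Hence $\gamma$ and all $\Gamma_k$ are uniformly Lipschitz from $|s-s'|^\alpha$ to $\varrho_Y$, and $S$ is bi-Lipschitz. Also $\varrho_Y(\gamma,\Gamma_k)\le2r_k$.

Suppose $\Gamma_k$ has been fixed. Draw the node values of $\gamma_k$ independently and uniformly from their box. For a union $I$ of consecutive segments and a point $z$ of a minimal $r_{k+1}$-net of $Y$, set
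$$Z=\sigma\{(s,y'):s\in I,\ \varrho_Y(y'+\Gamma_{k+1}(s),z)\le9r_{k+1}\}.$$
Only points of the deterministic set
$$T=\{(s,y'):s\in I,\ \varrho_Y(y'+\Gamma_k(s),z)\le r_k+9r_{k+1}\}$$
can contribute to $Z$. At each $s$, one node has weight at least $1/2$. Therefore $\mathbb EZ\le2^m(9/M)^q\sigma(T)$.

The part of $T$ over one segment has diameter $O(k^2r_k)$, so it contributes at most $w=C(k^2r_k)^\theta$. The contributions of the segments split into three independent families. A sum $Z'$ of independent variables in $[0,w]$ satisfies $\mathbb Ee^{Z'/w}\le e^{2\mathbb EZ'/w}$. Hence
$$\mathbb P(Z>2\mathbb EZ+3wu)\le3e^{-u}.$$
The number of choices of $(\sigma,I,z)$ is at most exponential in $k$. We can therefore fix $\gamma_k$ so that $Z\le2\mathbb EZ+Ckw$ for all of them.

Given $y$, choose $z$ within $r_{k+1}$ of it. The left side of (2) is at most $Z$, and $S(T)\subset I\times B(y,4r_k)$. For a general arc, the two incomplete segments add at most $2w$. This proves (2).

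**Step 2: mass along paths.** A *path* is a right-continuous step function $\eta$ from a subinterval of $[0,1]$ to $Y$, with finitely many jumps. Let $t_1,t_2,\dots$ be the $\varrho_Y$-sizes of its jumps. For a path on $I=[s,s')$, define
$$\Phi_k(\eta)=r_k^{1-p}\,S_\sharp\mu\{(v,y):v\in I,\ \varrho_Y(y,\eta(v))\le5r_k\}.$$
We claim that, if $0\le i\le k$ and $|I|^\alpha\le r_i$, then
$$\Phi_k(\eta)\le\Lambda_kL,\qquad\text{where }L=r_i+\sum_e(t_e\wedge r_i)\text{ and }\Lambda_k=Cr_k^{-\epsilon}.\tag{3}$$

For $n\ge i$, cut $I$ whenever the total size of the jumps since the previous cut exceeds $r_n$. This produces at most $L/r_n$ intervals. On each of them, $\eta$ stays within $r_n$ of a fixed point.

For $n=i$, the piece of the tube over each interval has diameter $O(r_i)$. Thus $\Phi_i(\eta)\lesssim L$. For $n\ge i$, apply (2) on each interval of the partition at level $n+1$ and sum. Since $\kappa\ge p-1$, this gives
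$$\Phi_{n+1}(\eta)\le\tfrac12\Phi_n(\eta)+Cr_n^{-\epsilon}L .$$
Iterating proves (3).

**Step 3: the stretch.** Let $c_k(t)=\sum_{i=0}^k(t\wedge r_i)$. Each summand is subadditive. Hence, for every $i\le k$,
$$\sum_ec_k(t_e)-c_k\Big(\sum_et_e\Big)\ge\sum_e(t_e\wedge r_i)-r_i.\tag{4}$$
For $s\in[0,1]$, define
$$u_k(s,y)=\sup_\eta\Big\{\Phi_k(\eta|_{[0,s)})-\Lambda_k\sum_ec_k(t_e)\Big\}.$$
The supremum runs over paths on $[0,s]$ with $\eta(s)=y$, and a jump at time $s$ is allowed. By (3) with $i=0$ it is finite, and $u_k(0,y)=0$.

Changing the final value of a path gives
$$|u_k(s,y)-u_k(s,y')|\le\Lambda_kc_k(\varrho_Y(y,y'))\le(k+1)\Lambda_k\varrho_Y(y,y').\tag{5}$$
For $s<s'$ with $(s'-s)^\alpha\le r_i$ and $i\le k$, we also have
$$r_k^{1-p}S_\sharp\mu\big([s,s')\times B(y,5r_k)\big)\le u_k(s',y)-u_k(s,y)\le2\Lambda_kr_i.\tag{6}$$
The lower bound follows by extending a path as a constant. For the upper bound, split a path ending at $(s',y)$ at time $s$, and let $t_e$ be its jumps in $(s,s']$. By (5), its value is at most
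$$u_k(s,y)+\Lambda_kc_k\Big(\sum_et_e\Big)-\Lambda_k\sum_ec_k(t_e)+\Phi_k(\eta|_{[s,s')}).$$
Now apply (3) and (4).

Let $\bar u_k$ be the linear interpolation of $u_k$ in $s$, on the grid of mesh $1/\lceil r_k^{-1/\alpha}\rceil$. By (5) and (6), it is nondecreasing in $s$ and $C(k+1)\Lambda_k$-Lipschitz for $\max\{|s-s'|^\alpha,\varrho_Y\}$. Discarding the two end cells of an interval gives
$$S_\sharp\mu\big([s,s']\times B(y,r_k)\big)\le r_k^{p-1}\big(\bar u_k(s',y)-\bar u_k(s,y)\big)+Cr_k^p.\tag{7}$$

Set
$$U(s,y)=s+\sum_{k\ge1}r_k^{2\epsilon}\bar u_k(s,y),\qquad R(s,y)=\Big(\frac{U(s,y)}{U(1,y)},\,y\Big),\qquad h=R\circ S.$$
The Lipschitz constants in the series are summable, and $1\le U(1,y)\le C$. So $R$ descends to a homeomorphism of the torus that is Lipschitz from $\varrho_{j-1}$ to $\varrho_j$. Its first coordinate increases in $s$ at rate at least $1/C$ and is Hölder in $y$. Hence $R^{-1}$ and $h^{-1}$ are Hölder.

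**Step 4: admissibility.** The preimage under $R$ of a $\varrho_j$-ball of radius $r_k$ lies in a set $J\times B(y,r_k)$. Here $J$ consists of at most two intervals, on which $U(\cdot,y)$ increases by $O(r_k)$. On these intervals $\bar u_k(\cdot,y)$ increases by $O(r_k^{1-2\epsilon})$. By (7), $\|h_\sharp\mu\|_{p-2\epsilon}<\infty$.

For a net ball $B$ of radius $r_n$, let $P_k=\sup_yS_\sharp\sigma_B(\mathbb T\times B(y,5r_k))$. For $k\le n$ we have $P_k\le r_n^\ell\le r_k^\beta$. For $k\ge n$, (2) gives
$$P_{k+1}\le\tfrac12M^{-\beta}P_k+Cr_k^{\beta-\epsilon}.$$
Hence $P_k\lesssim r_k^{\beta-\epsilon}$, uniformly in $B$. Since $R$ fixes $y$, we get $\|h_\sharp\sigma_B\|_{\beta-\epsilon}\lesssim1$ in the metric $\varrho_j$.

Because $h$ is Lipschitz and onto, every $\varrho_j$-ball of radius $r$ contains $h(B)$ for some net ball $B$ of radius $\asymp r$. A bounded multiple of $h_\sharp\sigma_B$ then meets the requirements of Definition 7. So $h_\sharp\mu$ is $(\beta-\epsilon)$-thick. ∎

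### C.3 A Balancing Lemma

**Lemma 11.** On a cylinder, let $\sigma^1,\sigma^2,\dots$ be measures with $\sup_j\|\sigma^j\|_{m+\theta_j+\epsilon}<\infty$, where $\epsilon,\theta_j\in(0,1]$. There is a $\varrho$-bi-Lipschitz homeomorphism $S(s,y)=(s,S_s(y))$ with the following property. For every $j$ and every arc $I$, the $Y$-marginal of $(S_\sharp\sigma^j)|_{I\times Y}$ has a density $F^j(I,\cdot)$ satisfying
$$|F^j(I,y)-F^j(I,y')|\le C\,2^{\ell j}\,|y-y'|^{\theta_j}.$$

*Proof.* **Step 1: perturbations.** Put $r_k=2^{-k}$ and $R_k=k^2r_k$ for $k\ge1$. Take a grid on $\mathbb I\times\mathbb R^D$ with mesh $R_k$ in the last $D$ coordinates. In the first coordinate, use an even number of equal segments of length $\asymp R_k^{1/\alpha}$. Let $\{\chi_v\}$ be the partition of unity by products of hat functions, indexed by the nodes $v$ of this level-$k$ grid. Define
$$\gamma=c_0\sum_{k\ge1}r_k\sum_{v\text{ of level }k}\xi_v\chi_v,\qquad S_s(y)=\pi(y+\gamma(s,y)).$$
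Here each $\xi_v$ lies in the unit ball of $\mathbb R^D$, and $\pi$ is the nearest-point projection onto $Y$.

The supremum norm and the $\varrho$-Lipschitz constant of $\gamma$ are $O(c_0)$. The same then holds for $S_s(y)-y$. For small $c_0$, each $S_s$ is injective, and it is onto by invariance of domain. Thus $S$ is bi-Lipschitz, uniformly over all choices of the $\xi_v$.

**Step 2: conditional densities.** Start with independent $\xi_v$ that share a smooth density supported in the unit ball. We fix their values level by level. Within a level, we treat the $2^{D+1}$ parity classes of nodes in turn. In one class, the sets $\{\chi_v>0\}$ are disjoint.

For $x=(s,y)$, let $p_x$ be the density of $S_s(y)$ given the values fixed so far. At every stage of level $k$,
$$\|p_x\|_{C^i}\le C_ir_k^{-m-i}\qquad(i\ge0).\tag{8}$$
Indeed, $y+\gamma(x)$ ranges over a ball of radius $O(r_k)$ determined by the earlier levels. It has an independent summand from level $k+1$ whose hat weight is at least $2^{-D-1}$. Its density on $\mathbb R^D$ therefore has derivatives of order $i$ bounded by $C_ir_k^{-D-i}$. Integrating over the normal fibers of $\pi$ gives (8).

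Let $F_k^j(I,\cdot)=\int_{I\times Y}p_x\,d\sigma^j(x)$, evaluated just before level $k$ is fixed. We will choose the values so that
$$\|F^j_{k+1}-F^j_k\|_\infty+r_k\|\nabla(F^j_{k+1}-F^j_k)\|_\infty\lesssim r_k^{\theta_j+\epsilon/2}\tag{9}$$
for all $j\le k$ and all arcs $I$. It suffices to prove this bound for the change caused by one parity class.

**Step 3: one parity class.** Let $v$ be a node of the class whose support meets the cylinder. For $x\in\{\chi_v>0\}$, let $p_x^\xi$ be the density obtained by setting $\xi_v=\xi$. The other nodes of the class do not affect it. Put
$$f_v^j(\xi)=\int_{\{\chi_v>0\}}(p_x^\xi-p_x)\,d\sigma^j(x).$$
This function on $Y$ has expectation zero over $\xi$. By (8),
$$\|f_v^j(\xi)\|_{C^i}\le C_ik^Cr_k^{\theta_j+\epsilon-i}.\tag{10}$$
The same bound holds if the integral is restricted to any subset of $\{\chi_v>0\}$.

Fix a maximal $R_k$-separated subset of $Y$. Given the earlier levels, all possible values of $S_s(y)$ on $\{\chi_v>0\}$ lie in a ball $B(z,CR_k)$, for some $z$ in this subset. Assign $v$ to one such $z$. This divides the nodes into groups. The balls of the groups have bounded overlap, so we may treat each group separately.

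Order a group by the $s$-coordinates of its nodes. Since $S$ is uniformly bi-Lipschitz, only $O(1)$ nodes of the group have supports meeting any given slice $\{s\}\times Y$.

Let $\zeta=\epsilon/(4m)$, and choose an integer $J$ with $\zeta(J-1)\ge m+2$. Associate with $(v,\xi)$ the vector with entries
$$r_k^{\,i-\theta_j-\epsilon}\,\nabla^if_v^j(\xi)(z'),\qquad j\le k,\quad0\le i<J,$$
where $z'$ runs over a minimal $r_k^{1+\zeta}$-net of $B(z,CR_k)$. These vectors have dimension $O(k^Cr_k^{-\epsilon/4})$, and their entries are $O(k^C)$.

For each $v$ the vector has mean zero, so the convex hull of its possible values contains zero. By Lemma 12, we can fix all $\xi_v$ in the group so that every partial sum has entries $O(r_k^{-\epsilon/2})$.

Let $g$ be the sum of the $f_v^j(\xi_v)$ over a run of consecutive nodes. The supports are disjoint and $\sigma^j$ has bounded mass, so (8) gives $\|g\|_{C^J}\lesssim r_k^{-m-J}$. Taylor's formula at the net points then gives
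$$\|g\|_\infty+r_k\|\nabla g\|_\infty\lesssim r_k^{\theta_j+\epsilon/2}+r_k^{\zeta(J-1)-m}\lesssim r_k^{\theta_j+\epsilon/2}.$$
The nodes whose $s$-supports lie inside an arc $I$ form at most two runs. Only $O(1)$ further nodes straddle an endpoint of $I$, and (10) bounds their contributions. This proves (9).

**Step 4: the limit.** By (9), the $\theta_j$-Hölder norm of $F^j_{k+1}-F^j_k$ is $O(r_k^{\epsilon/2})$ for $k\ge j$. By (8), $\|F^j_j\|_{C^1}\lesssim2^{\ell j}$. So $F^j_k$ converges uniformly to a function with the stated bound. Before level $k$, each $p_x$ is supported within $O(r_k)$ of the final value of $S_s(y)$. The limit is therefore the density of the required marginal. ∎

### C.4 Proof of Lemma 10

In both cases we apply Lemma 11 with $\sigma^1=\mu$, $\theta_1=1$ and some $\epsilon\le p-\ell$. Write $F=F^1$. Then $F(I,\cdot)$ is Lipschitz, uniformly in $I$. Averaging it over a ball of radius $t=|I|^\alpha$ gives
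$$F(I,y)\lesssim t^{p-m}+t\lesssim|I|^\alpha.\tag{11}$$
We next show that, for some $A'\ge1$,
$$F(I,y)\gtrsim|I|^{A'}.\tag{12}$$

**Case 1.** Take $\epsilon=\min\{(\beta-m)/2,\ p-\ell\}$. For $j\ge2$, put $\theta_j=\epsilon$ and $t_j=2^{-j(\ell+1)/\epsilon}$. Define
$$\sigma^j=t_j^{Q-\ell}\sum_B\sigma_B,$$
where $B$ runs over the balls of radius $t_j$ centered at a maximal $t_j$-separated set.

A ball of radius $t$ has $\sigma^j$-mass $O(t^\beta)$ if $t\le t_j$, and $O(t^Q)$ otherwise. So the hypothesis of Lemma 11 holds. Moreover, $\sigma^j\le Ct_j^{-A}\mu$, and every ball of radius $2t_j$ has $\sigma^j$-mass at least $t_j^Q$.

Since $S$ is bi-Lipschitz, packing balls along $I$ gives
$$S_\sharp\sigma^j\big(I\times B(y,Ct_j)\big)\gtrsim|I|\,t_j^m\qquad\text{whenever }|I|\ge C't_j^{1/\alpha}.$$
Averaging $F^j$ over $B(y,Ct_j)$ yields
$$F^j(I,y)\ge c|I|-C2^{\ell j}t_j^\epsilon=c|I|-C2^{-j}.$$
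Choose $j$ so that $2^{-j}$ is comparable to a sufficiently small multiple of $|I|$. Both densities are continuous in $y$, so at every point
$$F(I,y)\gtrsim t_j^AF^j(I,y)\gtrsim t_j^A|I|.$$
This proves (12).

**Case 2.** Take $\sigma^j=0$ for $j\ge2$. The same packing and averaging give $F(I,y)\ge c|I|t^\delta-Ct$ whenever $t^{1/\alpha}\le|I|/4$. Choose $t$ to be a small multiple of $|I|^{1/(1-\delta)}$. This proves (12) with $A'=1/(1-\delta)$.

**The transport map.** Let $f=F(\mathbb I,\cdot)$, which is a positive Lipschitz probability density on $Y$. Define
$$H(s,y)=\big(F([0,s],y)/f(y),\ y\big).$$
By (11) and (12), the first coordinate is continuous and strictly increasing in $s$, from $0$ to $1$. It is the conditional distribution function of $s$ given $y$ under $S_\sharp\mu$. Thus $H$ is a homeomorphism that carries $S_\sharp\mu$ to $ds\,f(y)\,dy$. By (11) and the Lipschitz bound in $y$, it is Lipschitz from $\varrho$ to the usual metric.

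Suppose that $H(s,y)$ and $H(s',y')$ are within distance $r$. Then $|y-y'|\le r$, and $F(I,y)\lesssim r$ for some arc $I$ joining $s$ to $s'$. By (12), the two points are $O(r^{\alpha/A'})$ apart in $\varrho$. The map $S^{-1}$ is $\varrho$-Lipschitz, and $\varrho$ dominates the usual metric up to a constant. Hence $(H\circ S)^{-1}$ is Hölder with exponent $\alpha/A'$.

Finally, Lemma 13 gives a bi-Lipschitz map $T$ of $Y$ that carries $f\,dy$ to $dy$. The map $h=(\mathrm{id}\times T)\circ H\circ S$ has all the stated properties. ∎

## D Supporting Results from the Literature

**Lemma 12 (Bárány and Grinberg, 1981).** Let $V_1,\dots,V_N$ be subsets of the unit ball of an $n$-dimensional normed space, with $0\in\operatorname{conv}V_i$ for each $i$. There are $v_i\in V_i$ such that $\|v_1+\dots+v_k\|\le2n$ for every $k\le N$.

**Lemma 13 (Moser's flow; Moser, 1965).** If $f$ is a positive Lipschitz probability density on a closed connected smooth Riemannian manifold, some bi-Lipschitz homeomorphism carries $f\,dy$ to $dy$.

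To obtain this Lipschitz version, solve $\Delta\phi=f-1$. Schauder theory gives $\phi\in C^2$. The time-one flow of the Lipschitz field $\nabla\phi/((1-t)f+t)$ is the required map.

**Lemma 14 (McShane, 1934).** For $0<\alpha\le1$, an $\alpha$-Hölder function from a subset of a metric space to $[0,1]$ extends to an $\alpha$-Hölder function from the whole space to $[0,1]$.
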